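# Noise as confidence: rigidity and quantization of comparable noise levels in Bayesian inverse problems of an SDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model uncertainty in a differential equation is often represented by white noise of intensity $\epsilon$, which is then read as a confidence parameter. We ask when a larger $\epsilon$ gives a larger expected posterior variance for every bounded function of the initial state, given the terminal state. We consider smooth time-independent drifts with bounded first and second derivatives, and any one prior of full support. In every dimension, this monotonicity holds if and only if the drift is affine. For any other drift there is a constant $c$ such that two different levels can be ordered only if $c(1/\epsilon_1-1/\epsilon_2)$ is a positive integer. Such quantized orderings do occur. For the drift $c\tanh y$, with $c>0$ and observation time at most $1/(15c)$, two levels are ordered exactly under this condition, and the order then holds in Blackwell's sense. In one dimension, when $\epsilon_1/\epsilon_2$ is irrational, the affine drifts and the rescaled hyperbolic tangents are the only ones for which the smaller level can dominate the larger.

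## 1 Introduction

Uncertainty quantification is most useful when one knows what controls the reported uncertainty. A common way to express doubt about a model $\dot y=b(y)$ is to replace it by the stochastic differential equation (SDE)

$$dY^\epsilon_t=b(Y^\epsilon_t)\,dt+\sqrt\epsilon\,dW_t,\qquad Y^\epsilon_0=Y_0\sim\mu_0 .\tag{1}$$

The HJ-sampler of Meng, Zou, Darbon and Karniadakis [1] samples the posterior of earlier states given $Y_T^\epsilon$ by solving a Hamilton–Jacobi equation. In their experiments on model misspecification, those authors treat $\epsilon$ as a confidence hyperparameter and train one network for each value. They observe that the posterior bands widen as $\epsilon$ grows.

In this work, we ask for which drifts this reading of $\epsilon$ is valid for all quantities of interest. The answer is easy for an affine drift, because extra noise in the dynamics can be moved to the end and added to the observation. We show that this is the only case, among smooth time-independent drifts with bounded first and second derivatives and for priors of full support. For any other such drift, a given noise level dominates at most finitely many larger ones, and their reciprocals lie in an arithmetic progression (Theorem 2.2).

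Theoretically, the obstruction is a complex-analytic property of a log transform. Suppose that $n=1$ and $B'=b$. If $\epsilon_1$ dominates $\epsilon_2$, we prove that $\exp\big((1/\epsilon_1-1/\epsilon_2)B\big)$ is an entire function of order at most two, although $b$ is not assumed analytic. The same holds along every line in $\mathbb R^n$ (Theorem 2.1). The integers above are the multiplicities of the complex zeros of this function. For $b=c\tanh$ and short times, each of them yields an exact ordering (Theorem 3.1).

For Gaussian channels, the dependence of estimation error on the noise level is classical [4]. Wibisono, Jog and Loh [5] extended the corresponding identities to general SDEs. Their parameter is the observation time, for which monotonicity follows from the Markov property. That noise inside a nonlinear system can help is known as stochastic resonance [6,7], and [3] gives an example with a logic gate. These works exhibit particular systems in which noise helps. We know of no earlier characterization of the drifts for which it never does, or of the quantization found here. The tools that we borrow are credited where they are used.

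Section 2 defines the comparison and presents the results in general dimension. Section 3 treats the exceptional drifts in one dimension, and Section 4 discusses limitations. The longer proofs are in the appendices.

## 2 The log transform of the drift: comparing two noise levels

Throughout, we assume:

- **(A1)** $b\in C^\infty(\mathbb R^n;\mathbb R^n)$ has bounded first and second derivatives.
- **(A2)** The prior $\mu_0$ has support $\mathbb R^n$, and $Y_0$ is independent of $W$.

We write $P^\epsilon_T$ for the transition kernel of (1), and $\mathbb N=\{1,2,\dots\}$.

### 2.1 The connection between posterior variance and comparison of experiments

For a bounded measurable function $f$, define the remaining uncertainty and the gain by

$$U_{\epsilon,T}(f)=\mathbb E\operatorname{Var}\big(f(Y_0)\mid Y^\epsilon_T\big),\qquad G_{\epsilon,T}(f)=\operatorname{Var}f(Y_0)-U_{\epsilon,T}(f).$$

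We compare two settings $(\epsilon_1,T_1)$ and $(\epsilon_2,T_2)$ in three ways.

1. The second is a *garbling* of the first if $P^{\epsilon_2}_{T_2}=P^{\epsilon_1}_{T_1}K$ for a Markov kernel $K$. This is Blackwell's order [2].
2. The first *dominates* the second if $U_{\epsilon_1,T_1}(f)\le U_{\epsilon_2,T_2}(f)$ for all $f$.
3. The first *weakly dominates* the second if $G_{\epsilon_2,T_2}(f)\le C\,G_{\epsilon_1,T_1}(f)$ for some finite $C$ and all $f$.

Each relation implies the next. If $|f|\le1$ and $f$ has prior mean zero, then $G_{\epsilon,T}(f)$ is the $\chi^2$-divergence between the images of $(1+f)\mu_0$ and $\mu_0$ under $P^\epsilon_T$. By [3, Theorem 1], the "less noisy" order of information theory is equivalent to the ordering of all output $\chi^2$-divergences, so it also implies domination. We prove necessary conditions from the weakest of these relations, and sufficient conditions for the strongest.

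**Example 2.1 (Affine drift).** If $b(y)=Ay+v$, then $Y_T^\epsilon=e^{TA}Y_0+m_T+\sqrt\epsilon\,\xi$, where $m_T$ is deterministic and $\xi$ is a centered Gaussian vector whose law does not depend on $\epsilon$. Adding $\sqrt{\epsilon_2-\epsilon_1}$ times an independent copy of $\xi$ garbles $(\epsilon_1,T)$ into $(\epsilon_2,T)$ whenever $\epsilon_1<\epsilon_2$. These are the time-independent drifts covered by the Riccati-HJ-sampler of [1].

### 2.2 The connection between domination and entire functions

For two noise levels, put

$$\kappa=\frac1{\epsilon_1}-\frac1{\epsilon_2}.$$

**Theorem 2.1.** *Assume (A1) and (A2). Let $\epsilon_1\ne\epsilon_2$ and $T_1,T_2>0$, and suppose that $(\epsilon_1,T_1)$ weakly dominates $(\epsilon_2,T_2)$. Then, for every $x\in\mathbb R^n$ and every unit vector $\omega$, the function*

$$a(s)=\exp\Big(\kappa\int_0^s\omega\cdot b(x+r\omega)\,dr\Big)\tag{2}$$

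*extends to an entire function satisfying $|a(z)|\le Ce^{C|z|^2}$.*

The proof is in Appendix A. It uses a combination of powers of the two generators that appears to have order $2d$, but has order only $d$. Its principal symbol is a multiple of $a^{(d)}(0)$. Domination bounds its action on the transition density by $C^dd!$. On the other hand, any operator of order $d$ acts on that density with size at least $C^{-d}\sqrt{d!}$ times its symbol. Hence $|a^{(d)}|\le C^d\sqrt{d!}$.

**Theorem 2.2.** *Assume (A1) and (A2). If $b$ is not affine, there is a real number $c\neq0$, depending only on $b$, with the following property. Whenever $\epsilon_1\ne\epsilon_2$ and $(\epsilon_1,T_1)$ weakly dominates $(\epsilon_2,T_2)$,*

$$c\Big(\frac1{\epsilon_1}-\frac1{\epsilon_2}\Big)\in\mathbb N.\tag{3}$$

*Consequently, for any fixed $T>0$ and any fixed prior satisfying (A2), the following are equivalent:*

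*(i) $b$ is affine;*

*(ii) $\epsilon\mapsto U_{\epsilon,T}(f)$ is nondecreasing for every bounded measurable $f$;*

*(iii) for some $\epsilon_1$, the setting $(\epsilon_1,T)$ dominates $(\epsilon_2,T)$ for infinitely many $\epsilon_2>\epsilon_1$.*

*Proof.* Suppose first that $s\mapsto\omega\cdot b(x+s\omega)$ is affine for all $x$ and $\omega$. Polarization gives

$$\partial_j\partial_kb_i+\partial_i\partial_kb_j+\partial_i\partial_jb_k=0 .$$

After one more differentiation, any three of the four numbers $\partial_{jkl}b_i$, $\partial_{ikl}b_j$, $\partial_{ijl}b_k$, $\partial_{ijk}b_l$ sum to zero, so all four vanish. Thus $b$ has degree at most two. It is affine because $\nabla b$ is bounded.

If $b$ is not affine, we can therefore fix a line on which $b_0(s)=\omega\cdot b(x+s\omega)$ is not affine. We may assume that some pair of different levels is weakly ordered, since otherwise any $c$ works. By Theorem 2.1, $b_0=a'/(\kappa a)$ extends meromorphically to $\mathbb C$. The function $a$ has a zero $z_0$, for otherwise Hadamard's theorem would make $\log a$ a polynomial of degree at most two.

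Let $c$ be the residue of $b_0$ at $z_0$. The meromorphic extension depends only on $b$. For every weakly ordered pair, $c\kappa$ is the order of vanishing at $z_0$ of the corresponding function (2). This proves (3).

For $\epsilon_2>\epsilon_1$ we have $0<\kappa<1/\epsilon_1$, so (3) leaves finitely many values of $\epsilon_2$. Hence (iii) implies (i). Example 2.1 shows that (i) implies (ii), and (ii) implies (iii). ∎

**Example 2.2 (Drifts with no comparable levels).** Let $n=1$. Suppose that $b$ satisfies (A1) and agrees on some interval with a nonaffine entire function. This covers $\sin y$, and every truncation satisfying (A1) of $y^2$, $y(1-y)$ or $y-y^3$. An entire extension of (2) would then be zero-free without being the exponential of a quadratic, contrary to Theorem 2.1 and Hadamard's theorem. So for all $\epsilon_1\ne\epsilon_2$, all $T_1,T_2$ and all $C$, some bounded $f$ satisfies

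$$G_{\epsilon_2,T_2}(f)>C\,G_{\epsilon_1,T_1}(f).$$

This holds even if the second observation is much noisier and much later than the first.

**Remark 2.1 (Reusing a trained sampler).** A garbling converts an observation made at level $\epsilon_1$ into an exact observation at level $\epsilon_2$, which can then be passed to a sampler trained at level $\epsilon_2$. For a nonaffine drift, no such conversion exists outside (3).

## 3 Exceptional drifts in one dimension

### 3.1 The hyperbolic tangent

The drift $c\tanh y$ is familiar from Beneš's finite-dimensional filters [13]. With $x=0$, the function (2) is $(\cosh s)^{c\kappa}$. For $\kappa\neq0$, it is entire exactly when $c\kappa\in\mathbb N$. For short times, this necessary condition is also sufficient.

**Theorem 3.1.** *Let $n=1$ and $b(y)=c\tanh y$ with $c>0$, and assume (A2). Let $\epsilon_1<\epsilon_2$ and $0<cT\le1/15$. The following are equivalent:*

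*(i) $(\epsilon_2,T)$ is a garbling of $(\epsilon_1,T)$;*

*(ii) $(\epsilon_1,T)$ weakly dominates $(\epsilon_2,T)$;*

*(iii) $c(1/\epsilon_1-1/\epsilon_2)\in\mathbb N$.*

Only the implication from (iii) to (i) remains to be proved. Appendix B constructs the garbling from a wave equation.

As an illustration, take $c=1$ and $T\le1/15$. The level $1/3$ dominates the levels $1/2$ and $1$, and no other larger level.

### 3.2 Classification for irrational ratios

**Theorem 3.2.** *Let $n=1$, assume (A1) and (A2), and let $\epsilon_1<\epsilon_2$ with $\epsilon_1/\epsilon_2$ irrational. The following are equivalent:*

*(i) $(\epsilon_1,T_1)$ weakly dominates $(\epsilon_2,T_2)$ for some $T_1,T_2>0$;*

*(ii) $(\epsilon_2,T)$ is a garbling of $(\epsilon_1,T)$ for all sufficiently small $T>0$;*

*(iii) $b$ is affine, or $b(y)=c\gamma\tanh(\gamma(y-y_*))$ with $\gamma>0$, $y_*\in\mathbb R$ and $c\kappa\in\mathbb N$.*

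The implication from (iii) to (ii) follows from Example 2.1 and from Theorem 3.1 applied to the process $\gamma(Y^\epsilon_t-y_*)$. Clearly (ii) implies (i). Appendix C proves that (i) implies (iii) by showing that $b$ is odd about each of its complex poles.

## 4 Summary

Under (A1) and (A2), the noise level orders all expected posterior variances exactly when the drift is affine. For other drifts, comparable levels obey the integrality condition (3). The hyperbolic tangent shows that this condition cannot be replaced by a statement that no levels are comparable.

Several cases are not settled here. We do not classify the exceptional drifts for rational $\epsilon_1/\epsilon_2$ or for $n\ge2$, although Theorems 2.1 and 2.2 apply there. Time-dependent drifts, superlinear drifts and degenerate noise, all of which appear in the experiments of [1], are outside our assumptions. Finally, our results concern all quantities of interest at once. They do not exclude monotonicity for one chosen quantity, such as the state itself, and so they do not contradict the plots in [1].

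## Appendix A. Proof of Theorem 2.1

For a vector field $F$ satisfying (A1), let $H=\Delta+F\cdot\nabla$, and let $p_t(x,y)$ be the smooth kernel of the Markov semigroup $e^{tH}$. We use standard interior estimates for parabolic equations. We also use Nash's bound [16]: since $\nabla\cdot F$ is bounded, $\sup_{x,y}p_t(x,y)$ is locally bounded in $t>0$.

For $i=1,2$, set

$$\beta_i=1/\epsilon_i,\qquad H_i=\Delta+2\beta_i\,b\cdot\nabla,\qquad t_i=\epsilon_iT_i/2,\qquad P_i=P^{\epsilon_i}_{T_i}=e^{t_iH_i}.$$

Constants $C$ may change from line to line. They do not depend on $d,j,k,R$ or on test functions, and they are uniform for the base point $x$ in a compact set. Throughout, $d\ge1$.

### A.1 Upper bounds

The first lemma adapts the iteration of Dong and Zhang [10] to drifts of linear growth.

**Lemma A.1.** *Let $u$ be a smooth solution of $\partial_tu=Hu$ or of $\partial_tu=H^*u$ on $\mathbb R^n\times[t_-,t_+]$. For $R\ge1$ and $0\le k\le R^2$,*

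$$\sup_{B_R(x)}|\partial_t^ku(\cdot,t_+)|\le(CR^2)^k\sup_{B_{2R}(x)\times[t_-,t_+]}|u|.$$

*Proof.* Let $r=\min(1,\sqrt{t_+-t_-})/R$. On $B_{2R}(x)$ we have $|F|\le CR$. So after a parabolic cylinder of radius $r$ is rescaled to unit size, the coefficients are bounded in $C^1$ independently of $R$. The interior Schauder estimate bounds $|\partial_tu|$ at the top center of the cylinder by $Cr^{-2}$ times the supremum of $|u|$ on it.

Each time derivative of $u$ solves the same equation, so we can iterate $k$ times. This uses a distance $kr\le R$ and a time $kr^2\le t_+-t_-$. ∎

**Lemma A.2.** *Under weak domination, every bounded measurable $g$ satisfies*

$$|H_1^jP_2g(x)|\le C^dd^j\|g\|_\infty,\qquad 0\le j\le d.$$

*Proof.* We begin with Douglas's factorization argument [8]. Let $\mu_i=\mu_0P_i$. For bounded $f$, let $f_i\in L^2(\mu_i)$ be the posterior mean of $f(Y_0)$ in setting $i$. Then $\|f_i\|^2=(\int f\,d\mu_0)^2+G_{\epsilon_i,T_i}(f)$, and therefore

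$$\Big|\int f\,P_2g\,d\mu_0\Big|=\Big|\int f_2\,g\,d\mu_2\Big|\le C\|g\|_\infty\|f_1\|_{L^2(\mu_1)}.$$

The Riesz theorem gives $h\in L^2(\mu_1)$, of norm at most $C\|g\|_\infty$, such that

$$\int f\,P_2g\,d\mu_0=\int f_1h\,d\mu_1=\int f\,P_1h\,d\mu_0$$

for all $f$. Hence $P_2g=P_1h$ holds $\mu_0$-almost everywhere.

Next we use Wang's Harnack inequality,

$$\big(e^{tH_1}|h|(y)\big)^2\le e^{C|y-z|^2}\,e^{tH_1}(h^2)(z),\qquad t\in[t_1/2,t_1].$$

To see it by coupling, as in [9], add $(1-r/t)(y-z)$ at time $r$ to the diffusion started at $z$. The new process starts at $y$, has the same endpoint, and solves the same SDE up to a drift bounded by $C|y-z|$. Girsanov's theorem and the Cauchy–Schwarz inequality give the claim.

The measures $\mu_0e^{(t_1-t)H_1}$ are tight, so they all give mass at least $1/2$ to one fixed ball. Integrating in $z$ over this ball gives

$$e^{tH_1}|h|(y)\le Ce^{C|y|^2}\|h\|_{L^2(\mu_1)},\qquad t\in[t_1/2,t_1].$$

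This bound holds for every element of $L^2(\mu_1)$. By truncating $h$, we see that $e^{tH_1}h$ is a locally uniform limit of solutions, and hence a smooth solution for $t\in(t_1/2,t_1]$. By continuity and (A2), $P_2g=P_1h$ everywhere. Now apply Lemma A.1 to $e^{tH_1}h$ with $R=\sqrt d$. ∎

### A.2 An operator of half the expected order

Define

$$D_d=\sum_{j=0}^d(-1)^j\binom djH_1^jH_2^{d-j}.$$

Operators of this type go back to Agmon and Kannai, and are used for heat invariants in [12].

**Lemma A.3.** *The operator $D_d$ has order at most $d$. Let $\sigma_d(x,\xi)$ be its part of order $d$, with $\nabla$ replaced by $\xi$. Then the function (2) satisfies*

$$\sigma_d(x+s\omega,\omega)=(-2)^d\,a^{(d)}(s)/a(s).$$

*Proof.* With $D_0$ the identity, we have

$$D_{d+1}=D_dH_2-H_1D_d=[D_d,H_2]-2\kappa\,(b\cdot\nabla)D_d .$$

By induction, $D_d$ has order at most $d$, and $\sigma_{d+1}=-2(\xi\cdot\nabla_x+\kappa\,b\cdot\xi)\sigma_d$. Along the line, the operator in parentheses is $u\mapsto(au)'/a$. ∎

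### A.3 A lower bound

The next lemma uses a Gaussian-weighted frequency function, in the spirit of Poon [11]. Its constant does not depend on the lower-order coefficients of $D$.

**Lemma A.4.** *Fix $t_*>0$. There is $C_1\ge1$, depending only on $n$, $t_*$ and bounds for $|F(x)|$, $\|\nabla F\|_\infty$ and $\|\nabla^2F\|_\infty$, with the following property. Let $D=\sum_{|\alpha|\le d}c_\alpha\partial_x^\alpha$ have real coefficients, and put $\sigma(\xi)=\sum_{|\alpha|=d}c_\alpha\xi^\alpha$. Then*

$$\sup_{|y-x|\le C_1\sqrt d}|Dp_{t_*}(x,y)|\ge C_1^{-d}\sqrt{d!}\,\max_{|\omega|=1}|\sigma(\omega)|.$$

*Proof.* We may assume that $x=0$ and $\sigma\neq0$.

*Step 1: reduction to compact support.* The kernel solves $2\partial_tp=(H_x+H_y^*)p$ and has mass one in $y$. By interior estimates and weak stability of SDEs, it depends continuously on $F$ in the $C^\infty_{\rm loc}$ topology, among drifts with a common linear growth bound. For a smooth cutoff $\chi$, the fields $\chi(\cdot/R)F$ have uniformly bounded first and second derivatives. It therefore suffices to treat $F\in C_c^\infty$, provided the final constants have the stated dependence.

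For bounded $F$, the diffusion differs from $\sqrt2\,W_t$ by $O(t)$. Gaussian tail bounds, interior estimates and parabolic scaling then give

$$|\partial^\alpha_{x,y}p_t(0,y)|\le C_{\alpha,F}\,t^{-(n+|\alpha|)/2}e^{-|y|^2/(5t)},\qquad 0<t\le t_*.\tag{4}$$

We use (4) only to justify limits and integrations by parts.

*Step 2: the frequency inequality.* Let $\Lambda=1+2\|\nabla F\|_\infty$ and $\vartheta(t)=(e^{\Lambda t}-1)/\Lambda$. Then $\vartheta'=1+\Lambda\vartheta$ and $\vartheta\ge t$. Define

$$w=e^{|y|^2/(8\vartheta)}Dp_t(0,y),\qquad X=\frac y{2\vartheta}+F,\qquad\psi=\nabla\cdot F,$$

$$V_0=\frac{|y|^2}{16\vartheta^2},\qquad V=V_0+\frac{\Lambda|y|^2-2F\cdot y}{8\vartheta},\qquad\mathcal S=-\Delta+V .$$

The forward equation for $Dp_t(0,y)$ becomes

$$w_t+X\cdot\nabla w+\tfrac12(\nabla\cdot X)w=-\mathcal Sw-\tfrac12\psi w .$$

Put $I=\int w^2$, $\mathcal E=\langle\mathcal Sw,w\rangle$ and $C_0=(1+|F(0)|^2)/2$. Since $V\ge V_0-|F(0)|\sqrt{V_0}\ge\frac12(V_0-|F(0)|^2)$, we have

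$$\int|\nabla w|^2+(1+V_0)w^2\le2(\mathcal E+C_0I).\tag{5}$$

Integration by parts gives $I'=-2\mathcal E-\langle w,\psi w\rangle$ and

$$\mathcal E'=-2\|\mathcal Sw\|^2-\langle\mathcal Sw,\psi w\rangle-2\int\nabla w\cdot(\nabla X)\nabla w-\int w\,\nabla\psi\cdot\nabla w+\int(V_t+X\cdot\nabla V)w^2 .$$

Here $\nabla X=\mathrm{Id}/(2\vartheta)+\nabla F$. A direct computation gives

$$V_t+X\cdot\nabla V+\frac V\vartheta=-\frac{\Lambda^2|y|^2}{8\vartheta}+\frac{\Lambda F\cdot y}{2\vartheta}-\frac{y\cdot(\nabla F)y}{8\vartheta^2}-\frac{|F|^2+y\cdot(\nabla F)F}{4\vartheta}\le C(1+V_0).$$

Together with (5), this yields

$$\mathcal E'\le-2\|\mathcal Sw\|^2-\langle\mathcal Sw,\psi w\rangle-\mathcal E/\vartheta+C(\mathcal E+C_0I).$$

While $I>0$, the frequency $N=\mathcal E/I$ therefore satisfies

$$N'\le\frac{-2\|(\mathcal S-N)w\|^2-\langle(\mathcal S-N)w,\psi w\rangle}{I}-\frac N\vartheta+C(N+C_0).$$

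The first term is at most $\|\psi\|_\infty^2/8$, and $N+C_0\ge1/2$ by (5). Thus $M=\vartheta(N+C_0)$ obeys

$$M'\le C_0+CM.\tag{6}$$

*Step 3: the limit $t\to0$.* Rescaling by $y=\sqrt t\,z$ replaces the drift by $\sqrt t\,F(\sqrt t\,\cdot)$, which tends to zero. By Step 1, $t^{(n+d)/2}w(t,\sqrt tz)$ converges with its gradient, under a Gaussian majorant, to

$$w_0(z)=(4\pi)^{-n/2}e^{|z|^2/8}\,\sigma(-\nabla)e^{-|z|^2/4}.$$

This Hermite function is an eigenfunction of $-\Delta+|z|^2/16$ with eigenvalue $\lambda=(2d+n)/4$. Hence $M(0+)=\lambda$. Also, for every unit vector $\omega$,

$$\lim_{t\to0}t^{2\lambda}I(t)=\|w_0\|^2=(4\pi)^{-n/2}2^{-d}\sum_{|\alpha|=d}\alpha!\,c_\alpha^2\ge(4\pi)^{-n/2}2^{-d}\,d!\,\sigma(\omega)^2 .$$

The inequality follows from Cauchy–Schwarz and $\sum_{|\alpha|=d}\omega^{2\alpha}/\alpha!=1/d!$.

*Step 4: conclusion.* By (6), $M(t)\le\lambda+Cdt$, and so $N+C_0\le\lambda/t+Cd$. It follows that $(\log(t^{2\lambda}I))'\ge-Cd$. In particular $I$ stays positive, and

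$$I(t_*)\ge C^{-d}\,d!\,\sigma(\omega)^2 .$$

By (5), $\int|y|^2w^2\le Cd\,I$ at time $t_*$. So at least half of $I(t_*)$ comes from a ball of radius $C\sqrt d$. Both the volume of this ball and the Gaussian weight on it are at most $C^d$. This proves the lemma. ∎

### A.4 Completion of the proof

Let $p$ be the kernel of $e^{tH_2}$. Put $v_j(t,y)=H_1^jp_t(x,y)$, where $H_1$ acts on $x$. For $g\in C_c^\infty$ and $t\in[t_2+1,t_2+2]$, Lemma A.2 and Nash's bound give

$$\Big|\int v_j(t,y)g(y)\,dy\Big|=\big|H_1^jP_2\big(e^{(t-t_2)H_2}g\big)(x)\big|\le C^dd^j\|g\|_{L^1}.$$

Thus $|v_j|\le C^dd^j$ on this time interval, for $j\le d$. Each $v_j$ solves the forward equation of $H_2$, and

$$D_dp_t(x,y)=\sum_{j=0}^d(-1)^j\binom dj\partial_t^{d-j}v_j(t,y).$$

Take $t_*=t_2+2$, and apply Lemma A.1 with $R=C_1\sqrt d$. We obtain

$$\sup_{|y-x|\le C_1\sqrt d}|D_dp_{t_*}(x,y)|\le C^dd^d\le (Ce)^d\,d!.$$

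Lemma A.4, applied with the coefficients of $D_d$ at $x$, now gives $|\sigma_d(x,\omega)|\le C^d\sqrt{d!}$ locally uniformly in $x$. By Lemma A.3, $|a^{(d)}(s)|\le C^d\sqrt{d!}$ locally uniformly in $s$. So $a$ is real analytic, and its Taylor series at $0$ is bounded on $\mathbb C$ by

$$\sum_{d\ge0}\frac{(C|z|)^d}{\sqrt{d!}}\le\sqrt2\,e^{C^2|z|^2}.$$

This proves Theorem 2.1. ∎

## Appendix B. The garbling for the hyperbolic tangent

Garblings compose, so it suffices to treat $c\kappa=1$. Let

$$J=\tanh x\,\partial_x,\qquad A_\ell=\tfrac12\partial_x^2+\ell J,\qquad Q^\ell_t=e^{tA_\ell},$$

so that $P^\epsilon_T=Q^{c/\epsilon}_{\epsilon T}$. Put $\ell=c/\epsilon_2$, $\delta=cT$, $s=\delta/(\ell+1)$ and $\tau=s/\ell$. We need a Markov kernel $K$ with $Q^\ell_{s+\tau}=Q^{\ell+1}_sK$.

Wave equations are known to produce intertwinings of diffusions [14]. Here one produces a signed factorization, which the extra time $\tau$ makes positive.

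### B.1 Factorization

For $g\in C_b^\infty$, let $\Psi(r,x)$ solve

$$\Psi_{rr}-2\ell\Psi_r=2A_\ell\Psi,\qquad\Psi(0,\cdot)=0,\qquad\Psi_r(0,\cdot)=g,$$

and define $K_rg=\Psi_r-2\ell\Psi-J\Psi$. The operator $K_r$ preserves $C_b^\infty$, and it satisfies $K_0g=g$ and $K_r1=1$.

Direct differentiation gives

$$A_{\ell+1}J-JA_\ell=\partial_x^2=2A_\ell-2\ell J .$$

Replacing $g$ by $A_\ell g$ replaces $\Psi$ by $A_\ell\Psi$. Therefore

$$(K_rA_\ell-A_{\ell+1}K_r)g=-J(\Psi_r-2\ell\Psi)+(2A_\ell-2\ell J)\Psi=2A_\ell\Psi-J\Psi_r=\partial_rK_rg .$$

It follows that $Q^{\ell+1}_rK_rQ^\ell_{s-r}g$ does not depend on $r\in[0,s]$. Hence $Q^\ell_s=Q_s^{\ell+1}K_s$, and we take $K=K_sQ^\ell_\tau$.

### B.2 Positivity

Let $\rho_\pm=(1\mp\tanh x)/2$ and $R_\pm=\Psi_r-2\ell\Psi\pm\Psi_x$. Then

$$K_rg=\rho_+R_++\rho_-R_-,\qquad(\partial_r\mp\partial_x)R_\pm=2\ell\rho_\mp(R_\pm-R_\mp),\qquad R_\pm(0,\cdot)=g.$$

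Fix $x$, and put $M=\max_{[x-s,x+s]}|g|$. Note that $s\le\delta$ and $\ell s\le\delta$. Gronwall's inequality gives $|R_\pm|\le e^{4\delta}M$ in the backward characteristic triangle of $(s,x)$. In particular, $K_s(x,\cdot)$ is a finite signed measure on $[x-s,x+s]$.

Since $|(\log\rho_\pm)'|\le2$, integration along characteristics gives

$$R_\pm(s,x)\ge g(x\pm s)-4\delta e^{6\delta}\rho_\mp(x)M .$$

For $g\ge0$, we conclude that

$$K_sg(x)\ge\rho_+(x)\rho_-(x)\big[g(x+s)+g(x-s)-8\delta e^{6\delta}M\big].\tag{7}$$

By Girsanov's formula, the density of $Q^\ell_\tau$ is

$$q(z,y)=\Big(\frac{\cosh y}{\cosh z}\Big)^\ell\,\frac{e^{-(y-z)^2/(2\tau)}}{\sqrt{2\pi\tau}}\;\mathbb E\exp\Big(-\frac12\int_0^\tau\big[\ell^2-\ell(\ell-1)\operatorname{sech}^2\xi_r\big]dr\Big),$$

where $\xi$ is a Brownian bridge from $z$ to $y$. Let $|z-x|\le s$, and let $z'$ be the one of $x\pm s$ nearer to $y$. Then $(y-z')^2\le(y-z)^2+s^2$, and hence

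$$\frac{q(z,y)}{q(z',y)}\le\exp\Big(2\ell s+\frac{s^2}{2\tau}+\frac{\tau\ell|\ell-1|}2\Big)\le e^{3\delta}.$$

If $g=Q^\ell_\tau g_0$ with $g_0\ge0$, this gives $M\le e^{3\delta}[g(x+s)+g(x-s)]$. For $\delta\le1/15$ we have $8\delta e^{9\delta}<1$, so (7) yields $Kg_0\ge0$. Since $K1=1$, the kernel $K$ is Markov. This proves Theorem 3.1. ∎

## Appendix C. Proof of the classification

Assume (i) of Theorem 3.2, and suppose that $b$ is not affine. Let $B(y)=\int_0^yb$. By Theorem 2.1, $a=e^{\kappa B}$ is entire of order at most two, and its zero set $Z$ is nonempty.

Fix a zero $z_0$ of order $m$, and put $\zeta=z-z_0$ and $c=m/\kappa$. Then

$$b=\frac c\zeta+\sum_{k\ge0}b_k\zeta^k .$$

The indicial roots of $H_i$ at $z_0$ are $0$ and $\nu_i=1-2\beta_ic$. We have $\nu_2-\nu_1=2m$. Both $\nu_i$ are irrational, because $\beta_1c=m/(1-\epsilon_1/\epsilon_2)$.

We will show that $b$ is odd in $\zeta$. Parity conditions at poles appear in a related form in the work of Duistermaat and Grünbaum [15]. Below, $(L,\beta,\nu)$ denotes either triple $(H_i,\beta_i,\nu_i)$, and $\mathcal O$ denotes the holomorphic functions on a small disc about $z_0$.

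### C.1 Continuation to the pole

Let $\mathcal R=P_2C_c^\infty(\mathbb R;\mathbb C)$. This space is invariant under $H_2$. It is infinite dimensional: otherwise some real operator of positive order would annihilate it at $0$, contrary to Lemma A.4. By Lemmas A.1 and A.2, every $u\in\mathcal R$ satisfies, for both choices of $L$,

$$\sup_{[-1,1]}|L^ju|\le C_u^{j+1}j!.\tag{8}$$

We claim that any $u$ satisfying (8) continues analytically along every path in $\mathbb C\setminus Z$, and that near $z_0$ the continuation lies in $\mathcal O+\zeta^\nu\mathcal O$. Define

$$\mathcal If(z)=\int_0^ze^{-2\beta B(s)}\int_0^se^{2\beta B(r)}f(r)\,dr\,ds .$$

Along a fixed path, $\mathcal I^j$ has norm at most $C^j/(2j)!$. On $[-1,1]$ we can write $L^ju=y_j+\mathcal IL^{j+1}u$ with $Ly_j=0$. By (8), the functions $y_j$ have size at most $C^{j+1}j!$ in the two-dimensional space $\ker L$. Iterating gives $u=\sum_j\mathcal I^jy_j$, and the series converges locally uniformly on the universal cover of $\mathbb C\setminus Z$.

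Near $z_0$, the function $e^{2\beta B}$ is $\zeta^{1-\nu}$ times a nonvanishing holomorphic function. Since $\nu\notin\mathbb Z$, termwise integration shows that $\mathcal O+\zeta^\nu\mathcal O$ contains $\ker L$ and is preserved by $\mathcal I$. This class is also closed under the convergence above. Indeed, the two components of a function are linear combinations of that function and of its continuation once around $z_0$, and the maximum principle then applies to each. This proves the claim.

Fix a path to the disc, and split each $u\in\mathcal R$ into its two components. The splitting is the same for $H_1$ and $H_2$, because $\nu_2-\nu_1\in\mathbb Z$, and it commutes with both operators. One of the two component spaces, which we call $\mathcal V$, is infinite dimensional. It is invariant under $H_2$.

Put $\eta=0$ or $\eta=\nu$, according to the component. Applying the claim to each $L^ju$ shows that, for both choices of $L$,

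$$\mathcal V\subset\mathcal V_L:=\{y:\ L^jy\in\zeta^\eta\mathcal O\text{ for all }j\ge0\}.$$

### C.2 Oddness at each pole

Suppose that some even coefficient of $b$ is nonzero. Let $b_{q-1}$ be the first one, so that $q$ is odd. Call an exponent in $\eta+\mathbb Z$ *even* if it lies in $\eta+2\mathbb Z$, and *odd* otherwise. This does not depend on $L$. We have

$$L\zeta^r=\lambda(r)\zeta^{r-2}+2\beta r\sum_{k\ge0}b_k\zeta^{r+k-1},\qquad\lambda(r)=r(r-1+2\beta c).$$

The factor $\lambda(r)$ is nonzero at odd exponents. The terms that change parity shift the exponent by at least $q-2$.

Let $y\in\mathcal V_L$ have lowest exponent $r$. Then $y$ has no odd exponent below $r+q$. To see this, suppose its lowest odd exponent is $r'<r+q$. Then $Ly$ has lowest odd exponent $r'-2$ and lowest exponent at least $r-2$. The argument repeats and produces arbitrarily negative exponents, contrary to the definition of $\mathcal V_L$. In particular, $r$ is even.

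Normalize $y$ to have leading term $\zeta^r$. Its coefficient of $\zeta^{r+q}$ then depends only on $r$ and $L$, because the difference of two such functions starts at exponent $r+2$ or higher.

Since $\mathcal V$ is infinite dimensional and $H_2$-invariant, every large even $r$ is the lowest exponent of one of its elements. For these $r$, the coefficient is therefore the same for $H_1$ and $H_2$. Call it $e(r)$. Comparing coefficients of $\zeta^{r+q-2}$ in $Ly$ gives

$$\lambda(r+q)\,e(r)+2\beta r\,b_{q-1}=\lambda(r)\,e(r-2).$$

This relation is affine in $\beta$ and holds for two values of $\beta$. It therefore splits into

$$(r+q)(r+q-1)\,e(r)=r(r-1)\,e(r-2),\qquad c(r+q)\,e(r)+r\,b_{q-1}=c\,r\,e(r-2).$$

The first identity shows that $e(r)$ stays bounded as $r\to\infty$. Eliminating $e(r-2)$ gives

$$e(r)=\frac{r(r-1)}{c\,q\,(r+q)}\,b_{q-1},$$

which is unbounded. This contradiction shows that $b$ is odd about $z_0$.

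### C.3 Identification of the drift

The function $a^2$ is now even about each point of $Z$. So $2(z-z')$ is a period of $a^2$ for all $z,z'\in Z$. The set $Z$ avoids $\mathbb R$ and is invariant under conjugation. A nonconstant entire function cannot be doubly periodic, so $Z$ lies on one vertical line $y_*+i\mathbb R$.

Write the two zeros nearest to $\mathbb R$ as $y_*\pm i\pi/(2\gamma)$. They have the same order $m$. Repeated reflection shows that $Z=y_*+i\pi(\mathbb Z+\frac12)/\gamma$, with every zero of order $m$. By Hadamard's theorem,

$$a(z)=e^{S(z)}\cosh^m\big(\gamma(z-y_*)\big),$$

where $S$ is a polynomial of degree at most two. The affine function $S'$ is odd about two distinct points, so it vanishes. Hence

$$b(y)=\frac{a'(y)}{\kappa\,a(y)}=\frac m\kappa\,\gamma\tanh\big(\gamma(y-y_*)\big).$$

This is (iii) with $c=m/\kappa$, which proves Theorem 3.2. ∎
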